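\documentclass[10pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\si}{\sigma}
\newcommand{\ka}{\kappa}
\newcommand{\vp}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Finite sets that force non-degeneracy]
{On the Finite Sets That Force Non-degeneracy of Kendall's and Spearman's Correlation Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Kendall's correlation coefficient, Spearman's correlation coefficient, asymptotic variance, support of distribution, point--line incidences, existential theory of the reals}

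\begin{abstract}
For bivariate distributions with continuous marginals, Pinelis showed that Kendall's $\tau$ and Spearman's $\rho$ have positive asymptotic variance once the support contains the four vertices and an interior point of an axis-parallel rectangle. We determine, for each statistic, all the finite sets that can replace these five points. For $\tau$ the criterion is a linear program. For $\rho$ it is the non-realizability of an ordered configuration of points and lines, and recognizing the sets that fail it is complete for the existential theory of the reals. In neither case does a finite list of patterns suffice. For both statistics, any $Cn^{4/3}$ points of an $n\times n$ grid are enough, where $C$ is an absolute constant, and the order $n^{4/3}$ cannot be lowered. The main step is a construction of distributions with zero asymptotic variance whose supports pass through prescribed points.
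\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Throughout, a \emph{distribution} is the law $\mu$ of a pair $(X,Y)$ of real random variables whose distribution functions $F_X$ and $F_Y$ are continuous. We write $F$ for the joint distribution function and $S$ for the support of $\mu$. Put
\begin{equation}\label{eq:d}
\begin{aligned}
d_\tau(x,y)&:=F(x,y)-\tfrac12\big(F_X(x)+F_Y(y)\big),\\
d_\rho(x,y)&:=F_X(x)F_Y(y)-\int_{x'\le x}F_Y(y')\,\mu(dx',dy')-\int_{y'\le y}F_X(x')\,\mu(dx',dy').
\end{aligned}
\end{equation}
Let $\ka$ stand for Kendall's $\tau$ or Spearman's $\rho$. By Hoeffding \cite[(9.13), (9.27)]{ho}, the asymptotic variance $\si_\ka^2$ of the sample coefficient is a positive multiple of the variance of $d_\ka(X,Y)$. (The one-variable projections of the kernels $\mathbf 1\{X_2\le X_1,Y_2\le Y_1\}$ and $\mathbf 1\{X_2\le X_1,Y_3\le Y_1\}$ sum to $2d_\tau+1$ and $d_\rho+1$, respectively.) As $d_\ka$ is continuous, $\si_\ka^2$ vanishes exactly when $d_\ka$ is constant on $S$. We then call $\mu$ \emph{$\ka$-degenerate}.

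Say that a set $E\subseteq\R^2$ is \emph{$\ka$-forcing} if $\si_\ka^2>0$ for every distribution with $S\supseteq E$. Pinelis \cite{pin} proved that the vertices of an axis-parallel rectangle, together with one interior point, form a forcing set for both statistics. His other conditions on the support, such as having positive Lebesgue measure, are deduced from this five-point lemma. He also gave examples of $\tau$-degenerate distributions. More were built by Borga, Das, Mukherjee and Winkler \cite[Section 5]{bdmw}, who call them CC permutons with respect to inversions; see also the survey \cite{bfw}. Both \cite{pin} and \cite{bdmw} remark that a description of all the $\tau$-degenerate distributions looks difficult.

We do not attempt such a description. We find instead how far the five-point lemma can be extended, by determining all \emph{finite} forcing sets (Theorems~\ref{th:tau} and~\ref{th:rho}). The two statistics turn out to differ. Every finite $\tau$-forcing set is $\rho$-forcing, but not conversely. The first property can be tested in polynomial time, whereas failure of the second is complete for the existential theory of the reals, and so NP-hard (Theorem~\ref{th:hard}). For both statistics there are arbitrarily large minimal forcing sets, and the largest non-forcing subsets of an $n\times n$ grid have size of order $n^{4/3}$ (Corollaries~\ref{cor:upper}, \ref{cor:lower} and~\ref{cor:min}).

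The combinatorial ingredients have known sources. The weights in Theorem~\ref{th:tau} are a real-valued form of the positive orthogonal cycles of Pach and Tardos \cite{pt}, who obtained the order $n^{4/3}$ for $0$--$1$ matrices without such cycles. The hardness proof adapts the use of von Staudt's constructions by Mn\"ev \cite{mn} and Shor \cite{sh}. What is new is that these finite obstructions are the \emph{only} ones. A degenerate distribution must satisfy an equation at every point of its support, including all the mass that one adds in order to satisfy the equations on $E$. The following proposition, proved in Section~\ref{constr}, shows that this can be arranged.

For an array $q=(q_{kl})$, indexed by $0\le k\le m$ and $0\le l\le n$, let
$$G_{ij}(q):=\sum_{k<i,\ l<j}q_{kl}.$$
Call $(k,l)$ \emph{adjacent} to $(i,j)$ if $k\in\{i-1,i\}$ and $l\in\{j-1,j\}$.

\begin{proposition}\label{prop:real}
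Let $q$ be a nonnegative array; if $\ka=\rho$, assume that $q_{kl}=\alpha_k\beta_l$ with all $\alpha_k,\beta_l$ positive. Let $E\subseteq\{1,\dots,m\}\times\{1,\dots,n\}$, and suppose that for some real $f_i$ and $g_j$
\begin{equation}\label{eq:split}
G_{ij}(q)=f_i+g_j\quad\text{for all }(i,j)\in E.
\end{equation}
Then there are a $\ka$-degenerate distribution $\mu$ and numbers $u_0<\dots<u_{m+1}$, $v_0<\dots<v_{n+1}$ with the following property. If $(k,l)$ is adjacent to $(i,j)\in E$ and $q_{kl}>0$, then every neighborhood of $(u_i,v_j)$ meets $(u_k,u_{k+1})\times(v_l,v_{l+1})$ in a set of positive $\mu$-measure.
\end{proposition}

\section{Kendall's $\tau$}

Let $E\subset\R^2$ be finite and nonempty, with distinct abscissas $x_1<\dots<x_m$ and distinct ordinates $y_1<\dots<y_n$. We identify $(x_i,y_j)$ with $(i,j)$. The \emph{cells} are the sets $C_{kl}:=(x_k,x_{k+1})\times(y_l,y_{l+1})$, where $x_0=y_0=-\infty$ and $x_{m+1}=y_{n+1}=\infty$.

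A function $w\colon E\to\R$ is \emph{balanced} if its sum along each horizontal and each vertical line is zero. Its \emph{winding array} is
$$W_{kl}:=\sum_{(i,j)\in E,\ i>k,\ j>l}w_{ij}\qquad(0\le k\le m,\ 0\le l\le n).$$
For instance, let $w$ alternate between $1$ and $-1$ at the corners of a closed path with alternately horizontal and vertical edges. Then $W_{kl}$ is the winding number about $C_{kl}$ of the path, suitably oriented.

\begin{theorem}\label{th:tau}
For a finite nonempty set $E$ the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $E$ is $\tau$-forcing.
\item No nonnegative array $q$ satisfies both \eqref{eq:split}, for some $f_i$ and $g_j$, and
\begin{equation}\label{eq:adj}
q_{i-1,j-1}+q_{i-1,j}+q_{i,j-1}+q_{ij}>0\quad\text{for all }(i,j)\in E.
\end{equation}
\item Some balanced function on $E$ has a winding array that is nonnegative everywhere and positive on all four cells adjacent to some point of $E$.
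\end{enumerate}
For $E\subset\Z^2$, these conditions can be tested in polynomial time.
\end{theorem}

\begin{proof}
If $E$ lies in the support of a $\tau$-degenerate $\mu$, then $q_{kl}:=\mu(C_{kl})$ satisfies \eqref{eq:adj}. It also satisfies \eqref{eq:split}, because $G_{ij}(q)=F(x_i,y_j)$ and $d_\tau$ is constant on $E$. Conversely, given such a $q$, take $\mu$ from Proposition~\ref{prop:real}. Its support contains $(u_i,v_j)$ for all $(i,j)\in E$. Increasing homeomorphisms of the axes carry $u_i$ to $x_i$ and $v_j$ to $y_j$, and they preserve degeneracy. Thus (i) and (ii) are equivalent.

Let $\cW$ be the linear space of winding arrays. The functions $f_i+g_j$ on $E$ form the orthogonal complement of the balanced functions, and $\sum w_{ij}G_{ij}(q)=\sum q_{kl}W_{kl}$. So \eqref{eq:split} is solvable iff $q\perp\cW$, and (iii) implies (ii). For the converse we use Tucker's theorem \cite{tu}: for any subspace $\cW$ of a coordinate space, there are nonnegative $W\in\cW$ and $q\in\cW^\perp$ such that all coordinates of $W+q$ are positive. If (iii) fails, this $W$ vanishes on some cell adjacent to each point of $E$, so this $q$ satisfies \eqref{eq:adj}.

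By homogeneity, ``$>0$'' in \eqref{eq:adj} may be replaced by ``$\ge1$''. Then (ii) is a question of linear programming.
\end{proof}

The five-point lemma is the case of (iii) in which $W$ is the indicator of a rectangle. An $n\times n$ grid has subsets of size of order $n^{3/2}$ that contain no rectangle, given by finite projective planes, and that lemma says nothing about them. In fact far fewer points are enough.

\begin{corollary}\label{cor:upper}
There is an absolute constant $C$ such that, if $A,B\subset\R$ have $n$ elements each, then every subset of $A\times B$ with at least $Cn^{4/3}$ points is $\tau$-forcing.
\end{corollary}

\begin{proof}
Let $E\subseteq A\times B$ be non-forcing, and let $q\ge0$ satisfy \eqref{eq:split} and \eqref{eq:adj}. Each point of $E$ has an adjacent cell with $q_{kl}>0$ in one of four directions. It suffices to bound the set $E'$ of points that have such a cell in one fixed direction, say northeast.

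Let $w\ne0$ be balanced and supported on $E'$. Up to sign, $W_{kl}$ is the sum of $w$ over any one of the four quadrants with vertex in $C_{kl}$. Take a point of the support of $w$ that has no other such point weakly to its southwest. On the cell to its northeast, $W\ne0$ and $q>0$. Since $q\perp W$, the array $W$ cannot be nonnegative.

Tucker's theorem, applied to the winding arrays of balanced functions on $E'$, now gives a strictly positive array $q'$ with $G_{ij}(q')=f'_i+g'_j$ on $E'$. Let $\Gamma_j$ be the graph of the piecewise linear interpolant of $i\mapsto G_{ij}(q')-g'_j$, $0\le i\le m+1$, extended linearly at both ends. The difference of any two of these interpolants is strictly monotone, so any two of the graphs cross exactly once. The point $(i,f'_i)$ lies on $\Gamma_j$ whenever $(i,j)\in E'$. By the Szemer\'edi--Trotter theorem for pseudolines \cite{cegsw,sz}, $n$ points and $n$ such curves have $O(n^{4/3})$ incidences.
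\end{proof}

\section{Spearman's $\rho$}

We keep the notation of the preceding section.

\begin{theorem}\label{th:rho}
A finite nonempty set $E$ fails to be $\rho$-forcing iff there are numbers $a_1\le\dots\le a_m$ and $b_1\le\dots\le b_n$, with no three equal in either list, and functions $f,g\colon\R\to\R$ such that
\begin{equation}\label{eq:inc}
a_ib_j=f(a_i)+g(b_j)\quad\text{for all }(i,j)\in E.
\end{equation}
\end{theorem}

Equation \eqref{eq:inc} says that the point $(a_i,f(a_i))$ lies on the line $y=b_jx-g(b_j)$. So $E$ is to be realized as a set of incidences, with the points ordered by abscissa and the lines by slope.

\begin{proof}
Let $E$ lie in the support of a $\rho$-degenerate distribution, and put $a_i:=F_X(x_i)$, $b_j:=F_Y(y_j)$. The line $x=x_{i+1}$ meets $S$, so $a_i<a_{i+2}$; similarly $b_j<b_{j+2}$. The integrals in \eqref{eq:d} are functions of $F_X(x)$ and of $F_Y(y)$, respectively. Hence the constancy of $d_\rho$ on $E$ gives \eqref{eq:inc}.

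Conversely, assume \eqref{eq:inc}. Let $a'_1<\dots<a'_{m'}$ be the distinct values among the $a_i$, and adjoin any $a'_0<a'_1$ and $a'_{m'+1}>a'_{m'}$. Define $b'_l$ likewise, and let $q_{kl}:=(a'_{k+1}-a'_k)(b'_{l+1}-b'_l)$. Then $G_{ij}(q)=(a'_i-a'_0)(b'_j-b'_0)$, so \eqref{eq:split} holds on the set obtained from $E$ by merging indices with equal values. Proposition~\ref{prop:real} gives a $\rho$-degenerate pair $(X,Y)$ whose mass accumulates at each of the corresponding points $(u_k,v_l)$ from all four quadrants.

Choose a strictly increasing function $\phi$ with $\phi(u_k-)=x_i$ and $\phi(u_k+)=x_{i'}$, where $i$ and $i'$ are the least and greatest indices at which the value $a'_k$ occurs. Note that $i'\le i+1$. Choose $\chi$ similarly for the other axis. The pair $(\phi(X),\chi(Y))$ has continuous marginals and is $\rho$-degenerate, and its support contains $E$.
\end{proof}

\begin{corollary}\label{cor:compare}
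Every finite $\tau$-forcing set is $\rho$-forcing. The six-point set $\{(\pm1,\pm1),(0,2),(2,0)\}$ is $\rho$-forcing but not $\tau$-forcing.
\end{corollary}

\begin{proof}
If $E$ lies in the support of a $\rho$-degenerate $\mu$, then the masses of the cells under the product of the marginals of $\mu$ satisfy \eqref{eq:split} and \eqref{eq:adj}. (This use of the product measure is from \cite{pin}.) For the six-point set, \eqref{eq:inc} would give $(a_3-a_1)(b_3-b_1)=0$, which is excluded. But the set lies on the curve $|x|+|y|=2$, and the uniform distribution on this curve is $\tau$-degenerate \cite[Fig.~1(a)]{pin}.
\end{proof}

Thus Corollary~\ref{cor:upper} holds for $\rho$ as well. It is sharp for both statistics.

\begin{corollary}\label{cor:lower}
If $A,B\subset\R$ have $n$ elements each, then some subset of $A\times B$ with $\lfloor(n/2)^{1/3}\rfloor^4$ points is neither $\rho$-forcing nor $\tau$-forcing.
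\end{corollary}

\begin{proof}
We use Elekes's example \cite{el}. Let $k:=\lfloor(n/2)^{1/3}\rfloor$. The $2k^3$ points of $\{1,\dots,k\}\times\{1,\dots,2k^2\}$ have $k^4$ incidences with the $k^3$ lines $y=sx+t$, where $1\le s\le k$ and $1\le t\le k^2$ are integers. After a generic projective transformation the points have distinct abscissas and the lines have distinct finite slopes. Number them in increasing order, and apply Theorem~\ref{th:rho} and Corollary~\ref{cor:compare}.
\end{proof}

\begin{corollary}\label{cor:min}
For either statistic, the only forcing sets with at most five points are those of the five-point lemma, and there are arbitrarily large finite forcing sets that are minimal under inclusion.
\end{corollary}

\begin{proof}
Regard $E$ as the edge set of a bipartite graph on the $x_i$ and the $y_j$. If the graph is a forest, then \eqref{eq:inc} can be solved edge by edge with $a_i=i$ and $b_j=j$, so $E$ is not forcing. If $|E|\le5$, any cycle is a rectangle. If this rectangle has no interior point in $E$, then its two abscissas or its two ordinates are consecutive. Giving these two the same value, and all others distinct values, leaves at most three equations, which again form a forest.

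For the second claim, take the $2k+2$ vertices of the staircase polygon $\bigcup_{i=1}^k[0,i]\times[0,k+1-i]$ and the point $(\frac12,\frac12)$. Alternating signs on the vertices give a winding array equal to $1$ inside the polygon and $0$ outside. So this set is forcing for both statistics. Removing any vertex of the polygon leaves a forest, so every forcing subset has at least $2k+2$ points.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, the condition of Theorem~\ref{th:rho} cannot be replaced by one that is checkable in polynomial time. Recall that $\exists\R$ is the class of problems reducible in polynomial time to the solvability, over $\R$, of a system of polynomial equations and inequalities with integer coefficients. It contains NP; see \cite{scm}.

\begin{theorem}\label{th:hard}
Deciding whether a given finite set $E\subset\Z^2$ lies in the support of some $\rho$-degenerate distribution is $\exists\R$-complete.
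\end{theorem}

\begin{proof}
Membership in $\exists\R$ follows from Theorem~\ref{th:rho}.

Call $I\subseteq\{1,\dots,m\}\times\{1,\dots,n\}$ \emph{realizable} if there are points $P_i$ with strictly increasing abscissas and lines $\ell_j$ with strictly increasing finite slopes such that $P_i\in\ell_j$ for all $(i,j)\in I$. Assuming that every index occurs in $I$, put
$$E:=\{(2i,2j)\colon(i,j)\in I\}\cup\{(2i+1,-i)\colon1\le i<m\}\cup\{(-j,2j+1)\colon1\le j<n\}.$$
Each added point is alone in its row and its column, so its equation in \eqref{eq:inc} can always be met. The added points exclude ties among the original rows and among the original columns. Hence $I$ is realizable iff $E$ is not $\rho$-forcing.

By Shor's normal form \cite{sh} (see also \cite[Section 5]{rz}), it is $\exists\R$-hard to decide whether a system of equations $z_i+z_j=z_k$ and $z_iz_j=z_k$, with $1\le i\le j<k\le N$, has a solution with $1=z_1<\dots<z_N$. We may assume that $i>1$ in each product, since otherwise there is no solution. Given such a system, take a line $\ell$ incident with points $Z_0,Z_1,\dots,Z_N,Z_\infty$, in this order. For each equation take four new points $A,B,C,D$ and six new lines. Each new line is incident with the two points in its name and with the point given in this table:
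$$
\begin{array}{c|cccccc}
 &AB&CD&AC&BD&AD&BC\\ \hline
z_i+z_j=z_k&Z_\infty&Z_\infty&Z_i&Z_j&Z_k&Z_0\\
z_iz_j=z_k&Z_\infty&Z_0&Z_i&Z_j&Z_k&Z_1
\end{array}
$$
The full orders of the points and of the lines are specified below.

In any realization the points are distinct and so are the lines; hence no new point is on $\ell$. Send $\ell$ to infinity so that $Z_0,Z_1,Z_\infty$ become the directions of slopes $0,1,\infty$. The slopes $z_r$ of the $Z_r$ then satisfy $1=z_1<\dots<z_N<\infty$. For a sum, $AB$ and $CD$ are distinct vertical lines, so the slopes of $AC$ and $BD$ have the same sum as those of $AD$ and $BC$. For a product, $AB$ is vertical and $CD$ is horizontal, so these two pairs of slopes have the same product. Thus the system is solved.

Conversely, let a solution be given. With $\ell$ at infinity, take for $(A,B,C,D)$
$$\big((0,0),(0,z_i),(1,z_i),(1,z_k)\big)\quad\text{or}\quad\big((0,z_i),(0,1),(-1,0),(-1/z_j,0)\big),$$
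for a sum or a product, respectively. Apply the projective map
$$(s,t)\mapsto(x,y):=\Big(\frac t{R+s+t},\ \frac1{R+s+t}\Big)$$
with $R$ large. It takes $\ell$ to the $x$-axis and the direction of slope $z$ to the point $(\zeta,0)$, where $\zeta=z/(1+z)\in[0,1]$. The four new points get positive ordinates, decreasing in the order $A,B,C,D$ for a sum and $C,D,B,A$ for a product. The line of slope $z$ through $(s,t)$ becomes $x=\zeta+\omega y$, where $\omega=t-\zeta(R+s+t)$. For large $R$, the six values of $\omega$ are ordered oppositely to the values of $\zeta$. The only ties in $\zeta$ are the following. In a sum, $\omega_{CD}<\omega_{AB}$. If $i=j$, then $\omega_{AC}<\omega_{BD}$ in a sum and $\omega_{BD}<\omega_{AC}$ in a product.

Finally, apply the shear $(x,y)\mapsto(x+\lambda_ry,y)$ to the new points and lines of the $r$th equation, where $1\ll\lambda_1\ll\lambda_2\ll\cdots$. The shears fix $\ell$ pointwise. Now the points on $\ell$ come first by abscissa, followed by the quadruples in turn, each in order of increasing ordinate. The line $\ell$ has slope $0$, and the other slopes $1/(\omega+\lambda_r)$ are positive and decrease lexicographically in $(r,\omega)$. These two orders can be read off from the system, without knowing a solution. We prescribe them, which completes a polynomial-time reduction.
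\end{proof}

\section{Degenerate distributions through prescribed points}\label{constr}

Here we prove Proposition~\ref{prop:real}, for both statistics at once. Write $d:=d_\ka$, and let
$$p:=1,\quad\psi(t):=\tfrac12\operatorname{sgn}t\quad\text{if }\ka=\tau;\qquad p:=2,\quad\psi(t):=t\quad\text{if }\ka=\rho.$$

A \emph{square measure} of size $L$ is a measure $\mu$ on $[0,L]^2$ both of whose marginals are Lebesgue measure. Formulas \eqref{eq:d} define $d$ for such a measure. They give $d(0,0)=0$ and, in $[0,L]^2$,
\begin{equation}\label{eq:incr}
\begin{aligned}
d(u',v)-d(u,v)&=\int_{u<x\le u'}\psi(v-y)\,\mu(dx,dy)\qquad(u<u'),\\
d(u,v')-d(u,v)&=\int_{v<y\le v'}\psi(u-x)\,\mu(dx,dy)\qquad(v<v').
\end{aligned}
\end{equation}
Say that $\mu$ has \emph{level} $c$ if $d=c$ on its support; then $\mu/L$ is a $\ka$-degenerate distribution. We shall use three consequences of \eqref{eq:incr}.

\emph{Symmetries.} One has $d(L,0)=d(0,L)=-L^p/2$ and $d(L,L)=0$. Multiplying lengths and masses by $t$ multiplies $d$ by $t^p$. The reflection $u\mapsto L-u$ replaces $d(u,v)$ by $-L^p/2-d(L-u,v)$. In particular, the increasing diagonal has level $0$ and the decreasing one has level $-L^p/2$.

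\emph{Limits.} If square measures with levels converge weakly to a square measure, then the limit has the limiting level. Indeed, the functions $d$ are uniformly Lipschitz and converge pointwise, and each point of the limiting support is a limit of points of the supports.

\emph{Substitution.} Let $I_b\times J_b$ be finitely many squares, with sides $s_b$ and centers $(\bar x_b,\bar y_b)$, such that the $I_b$ tile $[0,L]$ and so do the $J_b$. Call the endpoints of these intervals \emph{nodes}. Fill each square with a translate of a square measure. If $v$ is a node, then $d(\cdot,v)$ changes across $I_b$ by $s_b\psi(v-\bar y_b)$, and symmetrically in the other variable. So the values of $d$ at pairs of nodes do not depend on the fillings. Let $h_b$ be the value at the lower left corner of square $b$. On that square, $d$ equals $h_b$ plus the function $d$ of the filling. (Substitution of this kind is used for $\tau$ in \cite{bdmw}.)

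When every square is filled with its increasing diagonal, we get a \emph{shuffle} (a ``shuffle of Min'' \cite{mst}), and we call the diagonals its \emph{blocks}. Thus $d=h_b$ on block $b$. The blocks form the graph of a piecewise translation $T$, and away from the nodes
\begin{equation}\label{eq:grad}
\partial_ud=\psi\big(v-T(u)\big),\qquad\partial_vd=\psi\big(u-T^{-1}(v)\big).
\end{equation}
A shuffle is specified by the horizontal order of its blocks, their vertical order, and their sizes $s_b$. For fixed orders, the values of $d$ at pairs of nodes are polynomials in the sizes, and setting a size to zero amounts to deleting the block. A block may be \emph{cut} into two without changing the measure.

The first lemma lets us replace the equations $h_b=c$ by inequalities.

\begin{lemma}\label{lem:levels}
There is $\gamma\in(0,\frac18]$ such that every number in $[-\gamma,0]$ is the level of a square measure of size $1$.
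\end{lemma}

\begin{proof}
Let $\cL$ be the set of sizes of square measures of level $-\frac12$. By scaling, it suffices to show that $\cL$ contains a half-line. The set $\cL$ contains $1$ and is closed in $(0,\infty)$. It is closed under addition, as one sees by placing two measures along the increasing diagonal. Reflecting and rescaling shows that, if $t\in\cL$ and $t>1$, then $\cL$ contains
$$t^*:=(1-t^{-p})^{-1/p}=:1+\varphi(t).$$

The function $\varphi$ is continuous and decreasing, with $\varphi(t)\sim t^{-p}/p$ and $\varphi'(t)\to0$ as $t\to\infty$. Hence there is $\theta\in(0,1)$ such that for each $r\in(0,1]$ some integer $k\ge2$ satisfies $\theta r\le\varphi(k)<r$. Fix an integer $N\ge3$ with $(1-\theta)^{N-2}\le\varphi(N)$ and $|\varphi'|\le\frac12$ on $[N-1,\infty)$. Let $\Delta:=\sup_{t\ge N}\operatorname{dist}(t,\cL)$, so that $\Delta\le1$.

Write any $t\ge N$ as $l+r$, with an integer $l\ge N-1$ and $r\in(0,1]$. Subtracting from $r$ suitable values $\varphi(k_1),\dots,\varphi(k_{N-2})$ in turn leaves a remainder in $(0,\varphi(N)]$. This remainder equals $\varphi(t')$ for some $t'\ge N$. Thus
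$$t=(l-N+1)+k_1^*+\dots+k_{N-2}^*+(t')^*.$$
Replacing $t'$ by a nearest point of $\cL$ gives an element of $\cL$ within $\Delta/2$ of $t$. So $\Delta\le\Delta/2$, and $[N,\infty)\subseteq\cL$.
\end{proof}

Given a shuffle and a number $c$, call $h_b-c$ the \emph{excess} of block $b$. Call the shuffle \emph{admissible} for $c$ if
\begin{equation}\label{eq:adm}
0<h_b-c<\gamma s_b^p\quad\text{for all }b.
\end{equation}
In that case Lemma~\ref{lem:levels} lets us refill each square with a measure of level $c-h_b$, and the result has level $c$. Condition \eqref{eq:adm} survives small changes of $c$ and of the sizes.

The second lemma supplies many places, on the two axis-parallel lines through a single point, at which new blocks can be inserted.

\begin{lemma}\label{lem:ports}
For every $N$ there are a shuffle with blocks of size $1$, a point $(u_*,v_*)$, and $4N$ points $(\xi,\eta)$ of the support, called \emph{ports}, such that the following hold with $c:=d(u_*,v_*)$.
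\begin{enumerate}[\rm(i)]
\item There are $N$ \emph{upper} ports, with $\eta>v_*$, and $N$ \emph{lower} ports, with $\eta<v_*$; these satisfy $d(u_*,\eta)=c$. There are $N$ \emph{left} ports, with $\xi<u_*$, and $N$ \emph{right} ports, with $\xi>u_*$; these satisfy $d(\xi,v_*)=c$.
\item The ports and the points $(u_*,T(u_*))$, $(T^{-1}(v_*),v_*)$ are interior points of $4N+2$ different blocks.
\item After cutting at these $4N+2$ points, the shuffle is admissible for $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_0$ be a single block of size $1$. Form $\mu_{k+1}$ by placing three copies of $\mu_k$ along the decreasing diagonal if $k$ is even, and along the increasing diagonal if $k$ is odd. The increasing arrangement preserves the level, and the decreasing one is conjugate to it by reflection. By induction, $\mu_k$ has size $3^k$ and a level $c_k\in[-3^{kp}/2,0]$. Identify $\mu_k$ with the middle copy in $\mu_{k+1}$, so that their squares are nested: $Q_0\subset Q_1\subset\cdots$. We work with $\mu_K$, where $K:=2N+3$, and put $e:=d-c_K$. By substitution, the restriction of $e$ to $Q_k$ is the function $d-c_k$ of $\mu_k$.

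Take an interior point of $Q_k$ and project it onto the four sides of $Q_{k+1}$. We claim that $e$ is negative at all four projections if $k$ is odd, and positive if $k$ is even. For odd $k$, use the coordinates and the function $d$ of $\mu_{k+1}$, and let $L:=3^k$. For $L<u<2L$, \eqref{eq:incr} shows that $d(u,0)$ and $d(u,3L)$ are less than $-L^p/2\le c_k=c_{k+1}$. The other two sides are similar, and the case of even $k$ follows by reflection.

The lines through the nodes divide $Q_K$ into unit squares. By \eqref{eq:incr}, $e$ is strictly monotone on each unit edge, so it has only a finite set $Z$ of zeros on these lines. By the claim, each vertical line through the interior of $Q_0$ contains a zero of $e$ strictly between the top sides of $Q_1$ and $Q_2$. Choose such a zero outside $Z$. Both derivatives \eqref{eq:grad} are nonzero there, so nearby the zero set is the graph of a strictly monotone function. On this graph choose $(u_*,v_*)$ so that neither axis-parallel line through it meets $Z$.

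For $3\le k<K$, each of the four axis-parallel rays from $(u_*,v_*)$ contains a zero of $e$ in $Q_{k+1}\setminus Q_k$, again by the claim. For $3\le k<N+3$, the ordinates of these zeros on the vertical rays define the upper and lower ports. For $N+3\le k<K$, the abscissas of these zeros on the horizontal rays define the left and right ports. Different ports lie in different outer copies, all outside $Q_2$. The other two points in (ii) lie in $Q_0$ and in $Q_2\setminus Q_1$. So (i) and (ii) hold with $c=c_K$.

Now decrease $c$ slightly. By (ii), \eqref{eq:grad} and the implicit function theorem, we can keep $u_*$ and move $v_*$ and the ports slightly so that $d(u_*,v_*)=c$, (i) and (ii) remain true. All the excesses equal $c_K-c$, while the sizes of the cut blocks stay bounded away from zero. This gives (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
We first make $d$ take the right values on a small grid, and then add mass that accumulates at the required grid points. Put $f_0=f_{m+1}=g_0=g_{n+1}:=0$. If $\ka=\tau$, let all $\alpha_k$ and $\beta_l$ equal a large constant $H$, chosen below.

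\smallskip
\emph{Step 1: the grid.} Start from the cut shuffle of Lemma~\ref{lem:ports}, with $N$ large enough. We insert new blocks into the two orders. Those inserted at the node $u_*$ of the horizontal order form a vertical strip, divided by nodes $u_0,\dots,u_{m+1}$ into \emph{columns} numbered $0,\dots,m$. Those inserted at the node $v_*$ of the vertical order form a horizontal strip, divided by nodes $v_0,\dots,v_{n+1}$ into \emph{rows} numbered $0,\dots,n$.

An \emph{upper} block lies in a column, and in the vertical order it is placed at the cut of an upper port. \emph{Lower} blocks are defined in the same way. A \emph{left} or \emph{right} block lies in a row, and in the horizontal order it is placed at the cut of a left or right port. Each of these blocks uses its own port. If $\ka=\tau$, there is also an \emph{inner} block in column $k$ and row $l$ whenever $q_{kl}>0$. If $\ka=\rho$, there are no inner blocks.

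A \emph{pair} in a column is an upper block followed by a lower one. A pair in a row is a left block followed by a right one. Pairs are either \emph{fixed} or \emph{free}, and they are arranged as follows.
\begin{itemize}
\item A column consists, from left to right, of a fixed pair; its inner blocks, each preceded by a free pair; one more free pair; and a fixed pair.
\item A row consists, from bottom to top, of a fixed pair, its inner blocks, a free pair, and a fixed pair.
\end{itemize}
The inner blocks have sizes $\vp q_{kl}$. Each pair in column $k$ has total size $\vp\alpha_k/3$, and each pair in row $l$ has total size $\vp\beta_l/3$. The total is split between the two blocks in proportions $\theta$ and $1-\theta$. For a pair in a column, whose ports have initial ordinates $\eta^+>v_*>\eta^-$, the \emph{neutral} split is the $\theta\in(0,1)$ with
$$\theta\,\psi(v_*-\eta^+)+(1-\theta)\,\psi(v_*-\eta^-)=0.$$
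The definition for rows is symmetric. Fixed pairs have the neutral split.

The unknowns are the splits of the free pairs and the positions of the cuts at the ports in use. Moving a cut means changing the sizes of the two pieces while keeping their sum. From now on $c$ denotes the current value of $d(u_0,v_0)$. We impose the equations
\begin{equation}\label{eq:sides}
\begin{aligned}
d(u_{k+1},v_0)-d(u_k,v_0)&=\vp^p(f_k-f_{k+1})&&(0\le k\le m),\\
d(u_0,v_{l+1})-d(u_0,v_l)&=\vp^p(g_l-g_{l+1})&&(0\le l\le n),
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:new}
h_b-c=\vp^3\quad\text{for every new block }b.
\end{equation}
Divide \eqref{eq:sides}, and \eqref{eq:new} for the inner blocks, by $\vp$. We obtain a square system, polynomial in $\vp$ and the unknowns. We check that at $\vp=0$ it has a solution with all splits in $(0,1)$ and with an invertible Jacobian.

At $\vp=0$ the measure is that of Lemma~\ref{lem:ports}, whatever the unknowns are. Equation \eqref{eq:new} for an upper or lower block becomes $d(u_*,\eta)=d(u_*,v_*)$. It involves only the port $(\xi,\eta)$ of that block, holds at the initial position, and has derivative $\psi(u_*-\xi)\ne0$ there. Left and right blocks are similar. So the Jacobian is block triangular, and it remains to consider the divided equations as equations for the splits.

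If $\ka=\rho$, the equation for column $k$ becomes $\sum_b(s_b/\vp)(v_*-\eta_b)=0$, where $b$ runs over the column and $\eta_b$ is the ordinate of the port of $b$. The only unknown split in it is that of the free pair of the column. This split has a nonzero coefficient, and its neutral value is the solution. The rows are similar.

If $\ka=\tau$, then within the intersection of the strips $d$ does not change across a fixed pair. Across a free pair it changes by $\vp z$, where $z=\pm(\theta-\frac12)H/3$. In terms of the numbers $z$, the divided equations are linear and do not involve $H$. Take first the row equations, and then the equations of the inner blocks and the columns from left to right, each column after its inner blocks. Each equation brings in exactly one new $z$, with coefficient $1$. So the system is triangular, and for large $H$ its solution has all splits in $(0,1)$.

The implicit function theorem now gives a solution for all small $\vp>0$. The old blocks satisfy \eqref{eq:adm} by continuity. The new blocks have sizes of order $\vp$ and excess $\vp^3=o(\vp^p)$. Call the first and last blocks of a column or row its \emph{border} blocks. For small $\vp$ we have the following properties.
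\begin{enumerate}[\rm(a)]
\item The shuffle is admissible for $c$, and each border block $b$ has excess less than $\gamma(s_b/2)^p$.
\item Each column begins with a block above the horizontal strip and ends with one below it. Each row begins with a block to the left of the vertical strip and ends with one to its right.
\item Equations \eqref{eq:sides} hold. The cell where column $k$ meets row $l$ has mass $\vp q_{kl}$ if $\ka=\tau$, and has sides $\vp\alpha_k$ and $\vp\beta_l$ if $\ka=\rho$.
\end{enumerate}
The mixed difference of $d$ over a rectangle is its mass if $\ka=\tau$ and its area if $\ka=\rho$. So (c) gives $d(u_i,v_j)=c+\vp^p(G_{ij}(q)-f_i-g_j)$, and hence
\begin{equation}\label{eq:onE}
d(u_i,v_j)=c\quad\text{for all }(i,j)\in E.
\end{equation}
Fix such an $\vp$, small enough that also
\begin{equation}\label{eq:small}
2\vp(m+n+2)\max_{k,l}\{\alpha_k,\beta_l\}<1.
\end{equation}
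The sizes of the old blocks will not be changed again.

\smallskip
\emph{Step 2: adding one block.} Suppose that (a)--(c) hold. Let $(k,l)$ be adjacent to $(i,j)\in E$, with $q_{kl}>0$, and let $C$ be the cell in column $k$ and row $l$. We insert an arbitrarily small block in $C$, arbitrarily close to $(u_i,v_j)$, while preserving (a)--(c). We call it a \emph{witness}.

Let $b$ be the border block of column $k$ next to $u_i$, and let $o$ be its excess. A very short piece of $b$ would violate \eqref{eq:adm}, so we first reduce the excess near $u_i$. For small $\delta>0$ define $r>0$ by
$$(2^p-1)\,r^p/2=o-\delta^3.$$
Then $r$ stays bounded away from zero as $\delta\to0$. Also $r<s_b/4$, by (a) and because $\gamma\le\frac18$. Cut from $b$ the piece of size $2r$ next to $u_i$, and replace it by two blocks of size $r$ placed along the decreasing diagonal of its square. By \eqref{eq:incr}, this two-block shuffle has level $-(2^p-1)r^p/2$. So the two blocks have excess $\delta^3$, and the values of $d$ at all earlier pairs of nodes are unchanged. The rest of $b$ has size greater than $s_b/2$, so it satisfies \eqref{eq:adm}; it is no longer a border block. Treat the border block of row $l$ next to $v_j$ in the same way.

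By (b) and \eqref{eq:grad}, near the corner $(u_i,v_j)$ of $C$ the function $d$ decreases as $u$ moves away from $u_i$ and increases as $v$ moves away from $v_j$. The rates lie between two positive constants. These constants and the neighborhood can be taken independent of $\delta$. In view of \eqref{eq:onE}, there is a point $(u,v)\in C$ with $d(u,v)=c$, $|u-u_i|=\delta$, and $|v-v_j|$ of exact order $\delta$. Cut the two new border blocks at the abscissa $u$ and the ordinate $v$, respectively. Since $\delta^3=o(\delta^p)$, properties (a)--(c) hold for all small $\delta$. Fix such a $\delta$.

Insert the witness, of size $s$, at the nodes $u$ and $v$. At $s=0$ its excess is zero. We require its excess to be $s^3$, and treat the position of the cut at $u$ as an unknown. At $s=0$, moving this cut does not change the measure, and by \eqref{eq:grad} it changes the excess of the witness at a nonzero rate. We must also restore (c).

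If $\ka=\tau$, decrease the size of the inner block of $C$ by $s$. The masses of the cells and the left sides of \eqref{eq:sides} are then unchanged.

If $\ka=\rho$, decrease by $s$ the size of one block in the free pair of column $k$, and of one block in the free pair of row $l$. This restores the sides of all the cells. As further unknowns take the $m+n+2$ amounts of size transferred from one block to the other within the free pairs, and impose \eqref{eq:sides}. The left side of \eqref{eq:sides} for a column is $\sum_bs_b(v_0-\bar y_b)$, summed over that column. Each $v_0-\bar y_b$ is a linear form in the sizes with coefficients in $[-1,1]$, so its derivative with respect to any transfer is at most $2$ in absolute value. The same holds for rows. Hence the Jacobian of \eqref{eq:sides} in the transfers is a diagonal matrix plus a matrix with entries at most $2\vp\max\{\alpha_k,\beta_l\}$ in absolute value. Up to sign, an entry of the diagonal matrix is the difference of the $\bar y_b$ (for a column) or of the $\bar x_b$ (for a row) over the two blocks of a free pair. Its absolute value is at least $1$, since both pieces of the unit block cut at $v_*$, or at $u_*$, lie between these two blocks. By \eqref{eq:small}, this Jacobian is invertible. Note that the bound is the same at every repetition of the present step.

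In both cases the full Jacobian at $s=0$ is block triangular and invertible. The implicit function theorem gives a solution for all small $s>0$, and it satisfies (b) and (c). Property (a) holds for the witness because $s^3=o(s^p)$, and for the other blocks by continuity.

\smallskip
\emph{Step 3: the limit.} Repeat Step 2 indefinitely, treating each eligible choice of $(i,j)$ and $(k,l)$ infinitely often. At the $t$th repetition, make the size of the witness and its horizontal and vertical distances from $(u_i,v_j)$ at most $2^{-t}$. A witness is never cut or resized later. The blocks between it and $u_i$, or $v_j$, are later witnesses and blocks descended from a border block, and the total size of the latter does not change. So at all later stages the square of the $t$th witness lies in its cell, within $3\cdot2^{-t}$ of $(u_i,v_j)$ in each coordinate.

At each stage, refill the squares of the admissible shuffle to obtain a square measure with a level. The sizes of these measures are bounded above and away from zero, and the differences $u_{k+1}-u_k$ and $v_{l+1}-v_l$ do not depend on the stage. Pass to a subsequence along which the measures converge weakly and $u_0$ and $v_0$ converge. The limit is a square measure with a level. For each $t$, consider the part of the closed cell of the $t$th witness that lies within $3\cdot2^{-t}$ of its corner $(u_i,v_j)$ in each coordinate. The limit gives this closed set a mass at least equal to the size of the witness. It gives no mass to horizontal or vertical lines. Dividing the limit by its total mass, we obtain the required distribution.
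\end{proof}

\end{document}
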